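# Newton's Method for Optimal Semiconductor Design without an Invertible State Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doping optimization for the stationary drift diffusion model is studied at arbitrary bias, without assuming that the linearized state system is invertible. We assume constant contact voltages, $W^{1,q}$ elliptic regularity, one smooth piece of contact, and a smooth cost with a uniformly convex doping penalty. The admissible recombination rates include all sums of Shockley–Read–Hall, radiative and Auger terms. We prove that every local minimizer has a Lagrange multiplier, and we derive second-order conditions without gap. Quadratic growth alone then gives local quadratic convergence of a stabilized Newton method, near an open dense set of multipliers. In one dimension, and for Shockley–Read–Hall recombination in every dimension, the multiplier is unique and no stabilization is needed. We construct an optimal design with singular state linearization to which the results apply.

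**Key words.** Doping optimization, drift diffusion, singular states, Lagrange multipliers, quadratic growth, Newton's method.

**AMS(MOS) subject classification.** 35J57, 49K20, 49M15, 82D37.

## 1 Introduction

The current through a semiconductor device is largely determined by its doping profile. Finding a profile that produces prescribed currents is therefore a basic design task. It has been treated by optimal control of the drift diffusion (DD) model, for example in [HP02, BP03, BPW08], and for lasers in [PRT16].

The second-order theory is due to Hinze and Pinnau [HP05, Theorems 3.3 and 4.2]. They prove local quadratic convergence of Newton's method under two hypotheses on the unknown minimizer:

- **(H1)** The linearized state system is invertible.
- **(H2)** The state derivative of the cost is small, and its second state derivative is positive semi-definite.

Hypothesis (H1) holds near thermal equilibrium. At larger bias the DD model can have several solutions [Ala98], and (H1) fails at turning points. In [HP05] even the existence of a Lagrange multiplier rests on (H1).

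Burger and Pinnau [BP03] avoid (H1) in a model without recombination by taking the total charge as the design variable; see also [BPW08]. For a scalar semilinear equation with singular linearization, Vexler [Vex26] recently obtained multipliers and second-order conditions without gap by unique continuation. That argument does not transfer directly, because the doping enters only one of three equations.

We remove (H1), and we replace (H2) by quadratic growth of the cost on the feasible set. Under assumptions A.1–A.5 below, which concern only the data, we prove the following.

1. In one dimension, the derivative of the constraint with respect to state and doping is onto at every feasible point. In any dimension this holds for rates that are nondecreasing in both densities.
2. In dimensions two and three, the second variation compensates for any failure of surjectivity. Hence every local minimizer has a multiplier, and second-order conditions without gap hold.
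3. At every minimizer with quadratic growth, a stabilized Newton method converges locally quadratically near an open dense set of multipliers. In the cases of item 1 the ordinary Newton method does so, and quadratic growth is also necessary for the Newton operator to be invertible at the minimizer.

Hypotheses (H1) and (H2) imply quadratic growth, but quadratic growth does not imply (H1). As in [HP05], the convergence is local.

The main new steps are Propositions 3.3 and 3.4, which use the structure of the DD model and its Ohmic contacts. The abstract arguments adapt known ideas:

- 2-regularity and index conditions at abnormal points [Ava85, Aru00, AS04];
- oscillating perturbations of coefficients [Tar90];
- stabilized SQP [Wri98] near noncritical multipliers [IS12].

Function space versions of stabilized SQP are studied in [UW23, Yam25], where the existence of a multiplier is assumed.

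The rest of this section describes the model. Section 2 states the design problem, Section 3 contains the optimality conditions, and Section 4 treats Newton's method. The singular optimal design is constructed in Section 5.

### 1.1 The Drift Diffusion Model

We use the scaled equations of [HP05] for the densities $n,p$, the potential $V$ and the doping $C$:

$$
\begin{aligned}
&\operatorname{div}J_n=R(n,p),\qquad \operatorname{div}J_p=-R(n,p),\qquad -\lambda^2\Delta V=n-p-C,\\
&J_n=\nabla n+n\nabla V,\qquad J_p=-\nabla p+p\nabla V .
\end{aligned}\tag{1.1}
$$

On the contacts $\Gamma_D$ the doping equals a reference profile $\bar C$, and

$$np=\delta^4,\qquad n-p=\bar C,\qquad V=U-\log(n/\delta^2).$$

On $\partial\Omega\setminus\Gamma_D$ the normal components of $J_n$, $J_p$ and $\nabla V$ vanish. The constants $\lambda,\delta>0$ are arbitrary.

Put $a=\delta^2e^{-V}$ and $b=\delta^2e^{V}$, and define the Slotboom variables by $n=au$, $p=bv$. Then

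$$J_n=a\nabla u,\qquad J_p=-b\nabla v,\qquad u=1/v=e^U\ \text{ on }\Gamma_D .$$

A subscript $D$ on a Sobolev space indicates zero trace on $\Gamma_D$, and $W_D^{-1,q}=(W_D^{1,q'})^*$. By $C^{2,1}$ we mean twice differentiable with locally Lipschitz second derivative.

**A.1** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz domain. The set $\Gamma_D$ consists of finitely many, and at least two, nonempty relatively open contacts at positive mutual distances. The voltage $U$ is constant on each contact.

**A.2** For some $q$ with $\max(d,2)<q<6$, the operator $-\Delta:W^{1,q}_D\to W^{-1,q}_D$ is an isomorphism.

**A.3** $\bar C\in W^{1,q}(\Omega)$. If $d\ge2$, some contact with maximal voltage contains a nonempty relatively open piece $\Gamma_*$ of class $C^2$ on which $\bar C$ is $C^2$.

**A.4** $R=R_1(n,p)(np-\delta^4)$, where $R_1\ge0$ is $C^{2,1}$ on $(0,\infty)^2$. If $d=1$, we also require

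$$n|\partial_nR_1|+p|\partial_pR_1|\le R_1. \tag{1.2}$$

For $d=1$ we take $\Omega=(0,L)$ and let $\Gamma_*$ be an endpoint with maximal voltage.

**Remark 1.1.** Condition (1.2) is preserved under sums. It holds for the Shockley–Read–Hall (SRH) factor $R_1=[\tau_p(n+\delta^2)+\tau_n(p+\delta^2)]^{-1}$, for constant $R_1$ (radiative recombination), and for the Auger factor $R_1=a_1n+a_2p$. The SRH rate has partial derivative

$$R_n=R_1^2(p+\delta^2)(\tau_np+\tau_p\delta^2)>0,$$

and likewise $R_p>0$. The Auger rate is not monotone.

**Remark 1.2.** We work in $W^{1,q}$, whereas [HP05] uses $H^1\cap L^\infty$. Assumption A.2 holds for $d=1$, for $d=2$ on sets that are regular in the sense of [Grö89], and for a large class of three-dimensional geometries [DKR15]. Comparisons with [HP05] refer to the present setting.

### 1.2 Properties of the State System

Write $X=(u,v,V)$ and $y=(X,C)$, and set

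$$Y=(W_D^{1,q})^3\times H^1_D,\qquad Z=(W_D^{1,q'})^3 .$$

Let $\mathcal O$ consist of all $y\in (W^{1,q})^3\times H^1$ that have the prescribed values on $\Gamma_D$ and satisfy $u,v>0$ on $\bar\Omega$. It is open in a translate of $Y$. Define $e:\mathcal O\to Z^*$ by

$$\langle e(y),(\xi,\eta,\vartheta)\rangle=\int_\Omega J_n\cdot\nabla\xi+J_p\cdot\nabla\eta+R\,(\xi-\eta)+\lambda^2\nabla V\cdot\nabla\vartheta-(n-p-C)\vartheta\,dx. \tag{1.3}$$

We call $y$ *feasible* if $e(y)=0$. Directions are written $h=(\hat X,\hat C)=(\hat u,\hat v,\hat V,\hat C)$. The corresponding variations of the densities are $\hat n=a\hat u-n\hat V$ and $\hat p=b\hat v+p\hat V$.

**Proposition 1.3.** *The map $e$ is $C^{2,1}$. The operator $e_C$ is constant and compact, and $e_X(y)$ is Fredholm of index zero. Moreover,*

$$\|e''(y)(g,h)\|\le c\,|g|\,|h|,\qquad |h|:=\|\hat u\|_{W^{1,q}}+\|\hat v\|_{W^{1,q}}+\|\hat V\|_{L^\infty}. \tag{1.4}$$

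*Proof:* The embeddings $W^{1,q}\subset C(\bar\Omega)$ and $L^2\subset W_D^{-1,q}$ are compact. The nonlinear terms in (1.3) are built from superposition operators on $C(\bar\Omega)$ and the product $C(\bar\Omega)\times L^q\to L^q$. They contain neither $C$ nor $\nabla V$. This gives the smoothness, (1.4), and the claim on $e_C$.

Let $A_a=-\operatorname{div}(a\nabla\,\cdot):W_D^{1,q}\to W_D^{-1,q}$. Multiplication by $a$ is an automorphism of $W^{1,q}_D$, and $a\nabla\varphi=\nabla(a\varphi)-\varphi\nabla a$. By A.2, $A_a$ is therefore an isomorphism plus a compact operator. It is injective, so it is an isomorphism. The same holds for $A_b$. Finally, $e_X$ differs from $\operatorname{diag}(A_a,-A_b,-\lambda^2\Delta)$ by terms bounded by $c\|\hat X\|_{L^\infty}$, and these are compact. ∎

At a feasible point $\Delta V\in L^6$. Local elliptic regularity [GT01] shows that $V$ is locally $W^{2,6}$, hence $C^{1,1/2}$, in $\Omega\cup\Gamma_*$. It follows that $u,v\in C^2(\Omega)\cap C^1(\Omega\cup\Gamma_*)$. For $d=1$, all three functions belong to $C^2[0,L]$.

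The bounds in the next lemma are classical, cf. [Mar86].

**Lemma 1.4.** *Let $y$ be feasible. If all contact voltages agree, then $u$ and $v$ are constant. Otherwise $\partial_\nu u>0>\partial_\nu v$ on $\Gamma_*$, and for $d=1$ the reverse inequalities hold at the other endpoint.*

*Proof:* Let $M=e^{\max U}$ and $f(t)=(t-M)^+$. Testing with $(f(u),f(1/v),0)$ gives

$$\int_\Omega af'(u)|\nabla u|^2+bf'(1/v)v^{-2}|\nabla v|^2+R\,\big(f(u)-f(1/v)\big)\,dx=0 .$$

Since $R=\delta^4R_1(uv-1)$, all three terms are nonnegative. Hence $\phi=M-u\geq 0$ and $\psi=v-1/M\ge0$. Exchanging the roles of $u$ and $v$ gives $u,1/v\ge e^{\min U}$. This proves the first claim.

Next,

$$\operatorname{div}(a\nabla\phi)\le\delta^4R_1M^{-1}\phi,\qquad \operatorname{div}(b\nabla\psi)\le\delta^4R_1M\psi .$$

If the voltages differ, neither $\phi$ nor $\psi$ vanishes identically. The strong maximum principle and Hopf's lemma give the signs on $\Gamma_*$. The last claim follows by the same exchange of $u$ and $v$. ∎

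## 2 The Optimization Problem

We consider

$$\min_{y\in\mathcal O}Q(y)\quad\text{subject to}\quad e(y)=0. \tag{2.1}$$

**A.5** $Q(y)=Q_1(X)+Q_2(C)$ is $C^{2,1}$, and $Q_2''(C)$ is coercive on $H^1_D$ for every $C$.

The main example is the current tracking functional of [HP05],

$$Q=\tfrac12|I_n-I_n^*|^2+\tfrac12|I_p-I_p^*|^2+\frac\gamma2\int_\Omega|\nabla(C-\bar C)|^2dx,\qquad\gamma>0. \tag{2.2}$$

The contact currents are $I_n=\int_\Omega (J_n\cdot\nabla\theta+R\theta)\,dx$ and $I_p=\int_\Omega (J_p\cdot\nabla\theta-R\theta)\,dx$. Here $\theta$ is smooth, equals one on the observed contacts, and vanishes on the others.

A feasible point $y^*$ has *quadratic growth* if, for some $c_*>0$,

$$Q(y)\ge Q(y^*)+c_*\|y-y^*\|_Y^2\quad\text{for all feasible $y$ near }y^*. \tag{2.3}$$

Assumptions A.1–A.5 are in force from now on.

## 3 First-order and Second-order Conditions

The Lagrangian is $\mathcal L(y,\mu)=Q(y)+\langle e(y),\mu\rangle$ with $\mu\in Z$. At a feasible point $y$ we set

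$$N=\ker e'(y),\qquad K=\ker e'(y)^*,\qquad\Lambda=\{\mu\in Z:\mathcal L_y(y,\mu)=0\}.$$

By Proposition 1.3, $K$ is finite-dimensional, $e'(y)$ has a bounded right inverse on its range $K^\perp$, and $e'(y)^*$ has range $N^\perp$.

Define a symmetric bilinear map $B:N\times N\to K^*$ and a cone $T$ by

$$\langle B(g,h),\zeta\rangle=\langle e''(y)(g,h),\zeta\rangle,\qquad T=\{h\in N:B(h,h)=0\}.$$

Let $T_{\rm reg}$ be the set of $h\in T$ for which $B(h,\cdot):N\to K^*$ is onto. If $K=\{0\}$, then $T_{\rm reg}=T=N$.

### 3.1 The First-order Optimality System

**Theorem 3.1.** *Assume A.1–A.5.*

*(a) At a feasible point, $K=\{0\}$ if $d=1$, or if $R_n,R_p\ge0$ along the state.*

*(b) At every local minimizer of (2.1), the set $\Lambda$ is nonempty. It is a translate of $K$.*

We begin by describing $K$. Let $\zeta=(\xi,\eta,\vartheta)\in K$ and put $w=\xi-\eta$. Variation of $C$ gives $\vartheta=0$. Variation of $u$, $v$ and $V$ gives

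$$\operatorname{div}(a\nabla\xi)=aR_nw,\qquad\operatorname{div}(b\nabla\eta)=-bR_pw, \tag{3.1}$$

$$J_n\cdot\nabla\xi-J_p\cdot\nabla\eta=(pR_p-nR_n)w. \tag{3.2}$$

Equations (3.1) hold weakly, with homogeneous mixed boundary conditions. Their right-hand sides lie in $L^2$. Since $A_a$, $A_b$ and their adjoints are isomorphisms, $\xi,\eta\in W_D^{1,q}$. By elliptic regularity they are $C^2$ in $\Omega$, and locally $W^{2,q}$, hence $C^1$, in $\Omega\cup\Gamma_*$.

**Lemma 3.2.** *If $R_n,R_p\ge0$ along the state, then (3.1) has only the zero solution.*

*Proof:* Suppose $M=\max(\max\xi,\max\eta)>0$. By symmetry we may assume that $\xi$ attains $M$. For $\phi=M-\xi\geq0$ and $0\le\varphi\in W^{1,q}_D$,

$$\int_\Omega a\nabla\phi\cdot\nabla\varphi+aR_n\phi\varphi\,dx=\int_\Omega aR_n(M-\eta)\varphi\,dx\ge0.$$

Replace $\varphi$ by $\varphi/(\phi+\varepsilon)$. Then $\psi_\varepsilon=\log\frac{M+\varepsilon}{\phi+\varepsilon}\in W^{1,q}_D$ satisfies

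$$\int_\Omega a\nabla\psi_\varepsilon\cdot\nabla\varphi\,dx\le\int_\Omega aR_n\varphi\,dx .$$

By comparison, $\psi_\varepsilon\le A_a^{-1}(aR_n)$, which is bounded independently of $\varepsilon$. But $\max\psi_\varepsilon=\log(1+M/\varepsilon)\to\infty$ as $\varepsilon\to0$. Thus $\xi,\eta\le0$. The same argument applies to $(-\xi,-\eta)$. ∎

If all voltages agree, then $np=\delta^4$ by Lemma 1.4. In that case $R_n=R_1p$ and $R_p=R_1n$, so $K=\{0\}$. In the next two proofs we may therefore assume that the voltages differ.

**Proposition 3.3.** *If $d=1$, then $K=\{0\}$ at every feasible point.*

*Proof:* After a reflection, $U(L)>U(0)$. Write $j=J_n$, $k=J_p$, $s=np$ and $s_0=\delta^4$. Then

$$j'=-k'=R,\qquad s'=pj-nk,$$

and $I=j+k$ is constant.

*Step 1: both currents are positive.* By Lemma 1.4, $j,k>0$ at both endpoints, so $I>0$. Let $x_0>0$ satisfy $s(x_0)=s_0$. The proof of Lemma 1.4 uses only the continuity equations and the relation $uv=1$ at the contacts, so it applies on $(0,x_0)$. It shows that $j(x_0)$ and $k(x_0)$ are both positive, both negative or both zero. Their sum is $I$, so both are positive.

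On each component of $\{s\ne s_0\}$ the function $j$ is monotone. Hence $0<j<I$ on $[0,L]$.

*Step 2: two first integrals.* Let $\zeta\in K$, and put $\alpha_n=n\xi'$ and $\alpha_p=p\eta'$. By (3.1),

$$\alpha_n'=j\xi'+nR_nw,\qquad\alpha_p'=-k\eta'-pR_pw .$$

So (3.2) says that $\alpha_n+\alpha_p$ is a constant $c_0$.

We also have $\xi''=V'\xi'+R_nw$, $\eta''=-V'\eta'-R_pw$, $j-n'=nV'$ and $k+p'=pV'$. These give

$$(j\xi'+k\eta'-Rw)'=V'\big(j\xi'-k\eta'+(nR_n-pR_p)w\big)=0 .$$

Denote this second constant by $2t$, and put

$$D=pR_p-nR_n=(p\,\partial_pR_1-n\,\partial_nR_1)(s-s_0).$$

Then $|D|\le|R|$ by (1.2), and

$$j\xi'=t+\tfrac12(R+D)w,\qquad k\eta'=t+\tfrac12(R-D)w. \tag{3.3}$$

If $t=0$, the Cauchy data of $(\xi,\eta)$ vanish at $x=0$, so $\zeta=0$. Otherwise we scale $\zeta$ so that $t=1$. We will show that $\xi'>0$ everywhere, which contradicts $\xi(0)=\xi(L)=0$.

*Step 3: a lower bound for $c_0$.* Where $s=s_0$, (3.3) gives $c_0=n/j+p/k\ge2\sqrt{s_0/(jk)}$. On each component of $\{s\neq s_0\}$, $j$ is monotone and $jk=j(I-j)$ is concave in $j$. So $jk$ is smallest at an endpoint of the component. Therefore

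$$c_0\sqrt{jk}\ge2\sqrt{s_0}\quad\text{on }[0,L]. \tag{3.4}$$

*Step 4: positivity of $\xi'$.* At every zero of $(s-s_0)w$ we have $\xi'=1/j>0$. Let $(x_1,x_2)$ be a component of the complement of this zero set. There are three cases.

(i) *$s>s_0$.* By (1.2), $nR_n=n\,\partial_nR_1\,(s-s_0)+R_1s\ge0$. By (3.1), $a\xi'$ is monotone on the component. It is positive at both ends, hence throughout.

(ii) *$s<s_0$ and $w<0$.* Here $R+D\le0$, so $j\xi'\ge1$ by (3.3).

(iii) *$s<s_0$ and $w>0$.* Put $E_n=j/n$ and $E_p=k/p$. By (3.3) and (3.4),

$$E_n\alpha_n+E_p\alpha_p=2+Rw\le2<c_0\sqrt{E_nE_p}.$$

Since $\alpha_n+\alpha_p=c_0$, the difference $E_n-E_p$ has no zero in $(x_1,x_2)$. If $E_n<E_p$, then

$$(E_p-E_n)\alpha_n=c_0E_p-(E_n\alpha_n+E_p\alpha_p)>0,$$

so $\xi'>0$.

If $E_n>E_p$, the symmetric computation gives $\eta'>0$. Moreover $s'=s(E_n-E_p)>0$. Thus $s(x_1)<s_0$, which forces $w(x_1)=0$. By (1.2), $nR_n-R=n\,\partial_nR_1\,(s-s_0)+R_1s_0\ge0$. Therefore

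$$(\alpha_n-jw)'=(nR_n-R)w+j\eta'>0 .$$

Since $\alpha_n-jw$ is positive at $x_1$, we obtain $\alpha_n>jw>0$ on the component. ∎

For $d\ge2$ and nonmonotone rates we do not know whether $K$ can be nontrivial. We show instead that $B$ is then strongly indefinite. Let $\mathcal B\subset K^*$ be the set of all limits $\lim_m B(g_m,g_m)$, taken over sequences $g_m\in N$ such that $B(g_m,h)\to0$ for every $h\in N$.

**Proposition 3.4.** *Let $d\ge2$ and let $y$ be feasible. For every $\zeta\in K\setminus\{0\}$ there is $\beta\in\mathcal B$ with $\langle\beta,\zeta\rangle<0$.*

*Proof:* *Step 1: oscillating directions.* Fix $\chi\in C_c^\infty(\Omega)$ and a unit vector $\omega$, and let $c_m=\cos(m\,\omega\cdot x)$. Define $\tilde g_m\in Y$ by

$$\hat V=\chi c_m,\qquad\hat u=\frac{\chi\,\partial_\omega u}{m}\sin(m\,\omega\cdot x),\qquad\hat v=-\frac{\chi\,\partial_\omega v}{m}\sin(m\,\omega\cdot x),\qquad\hat C=\lambda^2\Delta\hat V+\hat n-\hat p .$$

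The linearized Poisson equation holds exactly. Up to uniform errors $O(1/m)$, the linearized currents equal $c_m\Psi_n$ and $c_m\Psi_p$, where

$$\Psi_{n,p}=\chi\big((J_{n,p}\cdot\omega)\,\omega-J_{n,p}\big)\in C^1_c(\Omega)^d .$$

These fields are orthogonal to $\omega$. Hence $\operatorname{div}(c_m\Psi_{n,p})=c_m\operatorname{div}\Psi_{n,p}$, which tends weakly to zero in $L^2$. So does the linearized recombination term. By compactness of $L^2\subset W_D^{-1,q}$, we get $e'(y)\tilde g_m\to0$ in $Z^*$.

The right inverse of $e'(y)$ now gives $g_m\in N$ with $\|g_m-\tilde g_m\|_Y\to0$. Since $|\tilde g_m|$ is bounded, (1.4) allows us to compute limits of $B$ with $\tilde g_m$ in place of $g_m$.

*Step 2: the limits.* For fixed $h\in N$, each term of $\langle e''(y)(\tilde g_m,h),\zeta\rangle$ is either $O(1/m)$ or the integral of $c_m$ against a fixed $L^1$ function. Thus $B(g_m,h)\to0$.

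The second variations of the currents are

$$a(\hat V^2\nabla u-2\hat V\nabla\hat u)\qquad\text{and}\qquad -b(\hat V^2\nabla v+2\hat V\nabla\hat v).$$

Let $O_\omega=\mathrm{Id}-2\,\omega\otimes\omega$. Since $c_m^2$ tends weakly-$*$ to $1/2$, for every $\zeta\in K$ we have

$$\langle B(g_m,g_m),\zeta\rangle\to\frac12\int_\Omega\chi^2\,\Theta(x,\omega)\,dx,$$

where

$$\Theta=O_\omega J_n\cdot\nabla\xi+O_\omega J_p\cdot\nabla\eta+w\,(p\partial_p-n\partial_n)^2R .$$

*Step 3: the contact.* Suppose $\langle\beta,\zeta\rangle\ge0$ for all $\beta\in\mathcal B$. Then $\Theta\ge0$ for every $\omega$, in $\Omega$ and by continuity on $\Gamma_*$.

On $\Gamma_*$ the functions $u,v,\xi,\eta$ are constant, so their gradients are normal. Also $w=0$ there. For tangential $\omega$, which exists because $d\ge2$, we obtain $\Theta=J_n\cdot\nabla\xi+J_p\cdot\nabla\eta$. For $\omega=\nu$ we obtain the negative of this sum. So the sum vanishes.

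By (3.2) the two summands are equal on $\Gamma_*$, hence both vanish. Lemma 1.4 shows that $J_n$ and $J_p$ are nonzero there. Consequently $\nabla\xi=\nabla\eta=0$ on $\Gamma_*$.

Extend $\xi$ and $\eta$ by zero into a small ball centred on $\Gamma_*$. On the enlarged connected domain they belong to $H^2_{\rm loc}$, and by (3.1) they satisfy, locally,

$$|\Delta\xi|+|\Delta\eta|\le c\,(|\xi|+|\eta|+|\nabla\xi|+|\nabla\eta|).$$

A solution of this inequality that vanishes on an open set vanishes identically [Aro57]. Thus $\zeta=0$. ∎

**Proposition 3.5.** *At every feasible point $y$, the set $T_{\rm reg}$ spans $N$ and is dense in $T$. For each $h\in T_{\rm reg}$ there is a feasible curve $y+th+o(t)$, defined for small $t$ of both signs.*

*Proof:* The first assertion is trivial if $K=\{0\}$. Otherwise $d\ge2$. By Proposition 3.4 and compactness of the unit sphere of $K$, there are $\beta_1,\dots,\beta_l\in\mathcal B$ with

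$$\min_i\langle\beta_i,\zeta\rangle<0\quad\text{for all }\zeta\in K\setminus\{0\}. \tag{3.5}$$

This property persists under small perturbations of the $\beta_i$. By separation, it implies that they generate $K^*$ as a convex cone. Applying this to $\beta-\sum_i\beta_i$ shows that every $\beta\in K^*$ is a combination of the $\beta_i$ with strictly positive coefficients.

Fix $h\in N$. We choose $f_1,\dots,f_l\in N$ successively so that

$$B(f_i,h)=0,\qquad B(f_i,f_{i'})=0\quad(i'<i),$$

and so that $B(f_i,f_i)$ is as close to $\beta_i$ as we wish. To do so, take a sequence $g_m$ defining $\beta_i$. The finitely many linear conditions on $f_i$ hold for $g_m$ up to errors tending to zero. These errors can be removed by corrections that tend to zero in a fixed finite-dimensional subspace of $N$. Such corrections do not change $\lim B(g_m,g_m)$.

We may thus assume that the vectors $B(f_i,f_i)$ satisfy (3.5). Choose $t_i>0$ with $\sum_i t_i^2B(f_i,f_i)=-B(h,h)$, and put $f=\sum_i t_if_i$. Then

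$$B(h+\varepsilon f,h+\varepsilon f)=(1-\varepsilon^2)B(h,h),\qquad B(h+\varepsilon f,f_i)=\varepsilon t_iB(f_i,f_i).$$

Hence $h\pm f\in T_{\rm reg}$, so $T_{\rm reg}$ spans $N$. If $h\in T$, then $h+\varepsilon f\in T_{\rm reg}$ for all $\varepsilon\neq0$. This proves density.

Now let $h\in T_{\rm reg}$, and let $\Pi$ be a bounded projection of $Z^*$ with kernel $K^\perp$. Put

$$\Phi(t,g)=t^{-1}(\mathrm{Id}-\Pi)e(y+tg)+t^{-2}\,\Pi e(y+tg).$$

By Taylor's formula, $\Phi$ and $\Phi_g$ extend continuously to $t=0$, with

$$\Phi(0,g)=e'(y)g+\tfrac12\Pi e''(y)(g,g).$$

Thus $\Phi(0,h)=0$. The operator $\Phi_g(0,h)=e'(y)+\Pi e''(y)(h,\cdot)$ has a bounded right inverse: first solve for the component in $K^\perp$, then correct the remaining component by an element of $N$. The implicit function theorem gives $g(t)\to h$ with $\Phi(t,g(t))=0$. The curve $y+tg(t)$ is feasible. ∎

*Proof of Theorem 3.1:* Part (a) follows from Lemma 3.2 and Proposition 3.3. At a local minimizer $y^*$, Proposition 3.5 shows that $Q'(y^*)$ vanishes on $T_{\rm reg}$, hence on $N$. So $Q'(y^*)\in N^\perp=\operatorname{ran}e'(y^*)^*$, which proves (b). ∎

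### 3.2 The Second-order Conditions

For $\mu\in\Lambda$, let $H_\mu$ be the restriction of $\mathcal L_{yy}(y^*,\mu)$ to $N\times N$. For $\zeta\in K$ we have $H_{\mu+\zeta}=H_\mu+\langle B,\zeta\rangle$. Hence $H_\mu(h,h)$ does not depend on $\mu$ when $h\in T$. Following [IS12], we call the elements of

$$\Lambda_0=\{\mu\in\Lambda:\ H_\mu:N\to N^*\text{ is bijective}\}$$

*noncritical* multipliers.

**Theorem 3.6.** *Assume A.1–A.5 and let $y^*$ be feasible.*

*(a) If $y^*$ is a local minimizer, then $H_\mu(h,h)\ge0$ for all $\mu\in\Lambda$ and $h\in T$.*

*(b) The point $y^*$ has quadratic growth if and only if $\Lambda\ne\emptyset$ and $H_\mu(h,h)>0$ for all $h\in T\setminus\{0\}$.*

*(c) If $y^*$ has quadratic growth, then $\Lambda_0$ is open and dense in $\Lambda$.*

*Proof:* For feasible $y$ and $\mu\in\Lambda$,

$$Q(y)-Q(y^*)=\tfrac12\mathcal L_{yy}(y^*,\mu)(y-y^*,y-y^*)+o(\|y-y^*\|^2). \tag{3.6}$$

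Insert the curves from Proposition 3.5 and use the density of $T_{\rm reg}$. This proves (a). Under (2.3) it gives $H_\mu(h,h)\ge2c_*\|h\|^2$ on $T$. Together with Theorem 3.1, this is the necessity in (b).

Since $e_X$ is Fredholm and $e_C$ is compact,

$$h_m\rightharpoonup h\ \text{ and }\ e'(y^*)h_m\to0\quad\Longrightarrow\quad h\in N\ \text{ and }\ \hat X_m\to\hat X\text{ strongly}. \tag{3.7}$$

Suppose the condition in (b) holds but (2.3) fails. Then there are feasible points $y_m=y^*+t_mh_m$ with

$$t_m\downarrow0,\qquad \|h_m\|=1,\qquad h_m\rightharpoonup h,\qquad Q(y_m)\le Q(y^*)+o(t_m^2).$$

Expanding $e(y_m)=0$ gives $e'(y^*)h_m\to0$, and $\langle e''(y^*)(h_m,h_m),\zeta\rangle\to0$ for $\zeta\in K$. By (3.7) and (1.4), $h\in T$. By (3.6),

$$\limsup_m\big[\mathcal L_{XX}(\hat X_m,\hat X_m)+Q_2''(\hat C_m,\hat C_m)\big]\le0 .$$

Weak lower semicontinuity gives $H_\mu(h,h)\le0$, so $h=0$. Then $\hat X_m\to0$, and the last inequality forces $\hat C_m\to0$. This contradicts $\|h_m\|=1$ and proves (b).

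The same compactness argument gives a fact that we use twice. If a bounded quadratic form in $\hat X$, added to $Q_2''(\hat C,\hat C)$, is positive on $N\setminus\{0\}$, then the sum is coercive on $N$. In particular, $\|\hat X\|_{L^2}^2+Q_2''(\hat C,\hat C)$ defines an equivalent Hilbert norm on $N$. By (3.7), $H_\mu$ is a compact perturbation of its scalar product. So $H_\mu$ is Fredholm of index zero.

The set $\Lambda_0$ is clearly open. For density we use a classical argument on linear families of quadratic forms. In a given nonempty open subset of $\Lambda$, choose $\mu$ such that $N_0=\ker H_\mu$ has minimal dimension. The form $H_\mu$ is invertible on the orthogonal complement of $N_0$. For $\zeta\in K$ and small $t$, the Schur complement of $H_{\mu+t\zeta}$ on $N_0$ is

$$t\,\langle B,\zeta\rangle|_{N_0\times N_0}+O(t^2).$$

Its kernel has the same dimension as $\ker H_{\mu+t\zeta}$. By minimality, the Schur complement vanishes for all small $t$. Thus $B=0$ on $N_0\times N_0$, so $N_0\subset T$. Part (b) now gives $N_0=\{0\}$. ∎

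The next result is a version of [HP05, Theorem 3.3] for possibly singular states.

**Corollary 3.7.** *Let $y^*$ be a local minimizer. Let $Q_1=S\circ G$, where $G$ takes values in a Banach space and $S$, $G$ are $C^{2,1}$. With all derivatives evaluated at the minimizer, assume that $S''\ge0$ and*

$$S''(G'\hat X,G'\hat X)>0\quad\text{for all }\hat X\in\ker e_X\setminus\{0\}. \tag{3.8}$$

*Then $y^*$ has quadratic growth if $\|S'\|+\|Q_2'\|<\varepsilon$, where $\varepsilon>0$ depends only on $e',e'',G',G'',S''$ and $Q_2''$.*

*Proof:* The form $H^0(h,h)=S''(G'\hat X,G'\hat X)+Q_2''(\hat C,\hat C)$ is positive on $N\setminus\{0\}$, hence coercive on $N$. Since $e'(y^*)^*$ has closed range, some $\mu\in\Lambda$ satisfies $\|\mu\|\le c\|Q'(y^*)\|$. For this multiplier, $\|H_\mu-H^0\|\le c(\|S'\|+\|Q_2'\|)$. Theorem 3.6(b) applies. ∎

**Remark 3.8.** Under (H1), condition (3.8) is void, and the optimality system gives $\|Q_2'\|\le c\|S'\|$. Taking $G=(J_n,J_p,n,p,V)$, the state variable of [HP05], shows that (H1) and (H2) imply quadratic growth.

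## 4 Newton's Method

Write $z=(y,\mu)$ and $F=\mathcal L'$, so that the optimality system is $F(z)=0$. Define $\mathcal M:Y\times Z\to(Y\times Z)^*$ by

$$\langle\mathcal M(h,\zeta),(\tilde h,\tilde\zeta)\rangle=(\zeta,\tilde\zeta)_{L^2}.$$

**Algorithm 1.** (Newton's method with the stabilization of [Wri98]) Given $z_0$, repeat for $m=0,1,\dots$:

1. Set $\sigma_m=\|F(z_m)\|$. Stop if $\sigma_m=0$.
2. Solve $(F'(z_m)-\sigma_m\mathcal M)\hat z=-F(z_m)$.
3. Set $z_{m+1}=z_m+\hat z$.

**Theorem 4.1.** *Assume A.1–A.5 and let $y^*$ have quadratic growth. Then $\Lambda\neq\emptyset$, and $\Lambda_0$ is open and dense in $\Lambda$. For every $\mu^*\in\Lambda_0$ and every $z_0$ sufficiently close to $z^*=(y^*,\mu^*)$, Algorithm 1 is well defined. Its iterates reach or converge to a point $z_\infty\in\{y^*\}\times\Lambda$, and*

$$\|z_{m+1}-z_\infty\|\le c\,\|z_m-z_\infty\|^2 .$$

*Suppose in addition that $d=1$, or that $R_n,R_p\ge0$ along the optimal state. Then $\Lambda=\Lambda_0$ is a single point, and the same conclusion holds for the ordinary Newton method, with $\mathcal M$ replaced by zero. In these two cases, a local minimizer has quadratic growth if and only if $F'(z^*)$ is invertible.*

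*Proof:* The claims on $\Lambda$ and $\Lambda_0$ follow from Theorems 3.1 and 3.6.

*Step 1: an error bound.* Up to the compact operators $e_C$ and $e_C^*$, the operator $F'(z^*)$ is block triangular with diagonal $e_X$, $e_X^*$, $Q_2''$. Hence it is Fredholm of index zero. If $F'(z^*)(h,\zeta)=0$, then $h\in N$ and $H_{\mu^*}h=0$, so $h=0$ and $\zeta\in K$. Its kernel is therefore $\mathcal K=\{0\}\times K$.

Let $\mathcal E$ be a closed complement of $\mathcal K$. The operator $F'(z^*)$ is bounded below on $\mathcal E$. For $z$ near $z^*$ write

$$z=\bar z+z^{\mathcal E},\qquad\bar z\in z^*+\mathcal K,\qquad z^{\mathcal E}\in\mathcal E,\qquad r=r(z)=\|z^{\mathcal E}\|.$$

Then $F(\bar z)=0$ and $F'(\bar z)\mathcal K=\{0\}$. By continuity of $F'$, the residual $\sigma=\|F(z)\|$ satisfies

$$r/c\le\sigma\le c\,r. \tag{4.1}$$

*Step 2: the linear system.* Let $r>0$ and $A=F'(z)-\sigma\mathcal M$. For $z$ near $z^*$, the symmetric operator $A$ is Fredholm of index zero and uniformly bounded below on $\mathcal E$. For $\kappa\in\mathcal K$,

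$$\|A\kappa\|\le c\,r\|\kappa\|,\qquad\langle A\kappa,\kappa\rangle=-\sigma\|\kappa\|_{L^2}^2 .$$

The identity holds because $\mathcal L$ is affine in $\mu$.

Suppose $A\hat z=f$, where $\hat z=\hat z^{\mathcal E}+\kappa$. Then

$$\|\hat z^{\mathcal E}\|\le c(\|f\|+r\|\kappa\|),\qquad\sigma\|\kappa\|_{L^2}^2=\langle A\kappa,\hat z^{\mathcal E}\rangle-\langle f,\kappa\rangle .$$

All norms on $\mathcal K$ are equivalent. With (4.1) we obtain

$$r\|\kappa\|\le c\big(r\|f\|+r^2\|\kappa\|+\|f|_{\mathcal K}\|\big).$$

For small $r$ it follows that

$$\|\hat z\|\le c\big(\|f\|+r^{-1}\|f|_{\mathcal K}\|\big). \tag{4.2}$$

In particular $A$ is injective, hence bijective.

*Step 3: convergence.* Take $f=-F(z)=-F'(\bar z)z^{\mathcal E}+O(r^2)$. By symmetry of $F'(\bar z)$, we have $f|_{\mathcal K}=O(r^2)$. So (4.2) gives $\|\hat z\|\le cr$. Consequently

$$F(z+\hat z)=\sigma\mathcal M\hat z+O(\|\hat z\|^2)=O(r^2),$$

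and $r(z+\hat z)\le c\,r(z)^2$ by (4.1).

If $z_0$ is close enough to $z^*$, induction shows that $r(z_m)$ at least halves in each step and that the step lengths sum to at most $2c\,r(z_0)$. The iterates therefore remain in the neighborhood and converge to some $z_\infty\in z^*+\mathcal K$. Moreover,

$$\|z_{m+1}-z_\infty\|\le c\,r(z_{m+1})\le c\,r(z_m)^2\le c\,\|z_m-z_\infty\|^2 .$$

*Step 4: the two special cases.* Here $K=\{0\}$ by Theorem 3.1. By Step 1, $F'(z^*)$ is invertible, so the ordinary Newton method converges locally quadratically.

Conversely, let $F'(z^*)$ be invertible at a local minimizer, and let $h\in N$ satisfy $H_{\mu^*}(h,h)=0$. Since $H_{\mu^*}\ge0$ on $N$, we have $\mathcal L_{yy}h\in N^\perp$. Thus $F'(z^*)(h,\zeta)=0$ for some $\zeta$, and so $h=0$. Theorem 3.6(b) gives quadratic growth. ∎

The method of [HP05] works with a reduced functional and feasible iterates. That form also extends, using the design variable of [BP03].

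**Corollary 4.2.** *Let $y^*$ have quadratic growth.*

*(a) If $e_X(y^*)$ is invertible, then $C$ parametrizes the feasible set near $y^*$.*

*(b) If $R_n,R_p\ge0$ along the optimal state, as for the SRH rate, then $W=n-p-C\in H^1_D$ parametrizes it, whether or not $e_X(y^*)$ is invertible.*

*In either case, Newton's method for the reduced functional converges locally quadratically.*

*Proof:* Part (a) is the implicit function theorem. For (b), the map $(X,C)\mapsto(X,W)$ is a smooth change of variables, and the Poisson equation becomes $-\lambda^2\Delta V=W$. At fixed $W$ the state linearization is triangular. One diagonal block is $-\lambda^2\Delta$. The other is the linearized continuity system in $(u,v)$, which has index zero and, by Lemma 3.2, an injective adjoint. So the implicit function theorem applies again.

In both cases the reduced functional is $C^{2,1}$ and inherits quadratic growth. Its Hessian at the minimizer is therefore coercive, which gives the convergence. ∎

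By Remark 3.8, part (a) contains the convergence theorem of [HP05] in the present setting.

## 5 A Singular Optimal Design

Let $d=1$ and $R=0$, and let $Q$ be the functional (2.2), with $G=(I_n,I_p)$. The first result is a linearized relative of Alabau's uniqueness theorem for current driven devices [Ala96].

**Proposition 5.1.** *In this setting, (3.8) holds at every feasible point.*

*Proof:* Let $\hat X\in\ker e_X$ satisfy $G'\hat X=0$. The linearized currents are constant, so they vanish. Thus

$$\hat n'+V'\hat n=-n\hat V',\qquad\hat p'-V'\hat p=p\hat V',\qquad\lambda^2\hat V''=\hat p-\hat n,$$

with zero boundary values. Suppose $\hat V'(0)>0$. As long as $\hat V'>0$, we have $\hat n<0<\hat p$, so $\hat V'$ increases. Hence $\hat V'>0$ throughout, which contradicts $\hat V(L)=0$. The case $\hat V'(0)<0$ is symmetric. So $\hat V'(0)=0$, and $\hat X=0$. ∎

We now show that singular minimizers occur. As in [Ala98], we start from the electroneutral limit.

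**Theorem 5.2.** *For $d=1$, $R=0$ and $\delta=1$, there are $L$, $\lambda$, $U$, a smooth profile $\bar C$ and targets $I_n^*,I_p^*$ with the following property. For every $\gamma>0$, problem (2.1) with cost (2.2) has a global minimizer $y^*$ with quadratic growth at which $e_X(y^*)$ is not invertible.*

*Proof:* It suffices to find a smooth state with singular $e_X$. Take its doping as $\bar C$ and its currents as targets. Then $Q$, $S'$ and $Q_2'$ vanish there, and Proposition 5.1 and Corollary 3.7 give quadratic growth.

*Step 1: a family of states.* Let $P:[0,\ell]\to(0,1)$ be a smooth function of $\tau$ that equals $1/3$ near both ends. Suppose that the solution of

$$\dot s=3P-1,\qquad s(0)=1,$$

is positive and satisfies $s(\ell)=1$. Define $n$, $p$, the coordinate $x\in[0,L]$ and $V$ by

$$np=s,\qquad \frac p{n+p}=P,\qquad dx=\frac{d\tau}{n+p},\qquad V'=\frac{2-n'}{n}.$$

Then $s'=2p-n$, $J_n=2$ and $J_p=1$. Also $V''=0$ near the ends. For every $\lambda>0$ this is a feasible state, with doping $n-p+\lambda^2V''$ and voltages $U=\log u$.

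*Step 2: a homotopy in $\lambda$.* For $(\hat V,\hat j,\hat k)\in L^2(0,L)\times\mathbb R^2$ put

$$\hat u(x)=\int_0^x\frac{\hat j+2\hat V}{a},\qquad\hat v(x)=\int_0^x\frac{\hat V-\hat k}{b}.$$

The linearized currents are then $\hat j$ and $\hat k$. Let $\mathcal G_\lambda$ be the inverse of $-\lambda^2\partial_x^2+n+p$ with Dirichlet conditions, and set $\mathcal G_0=(n+p)^{-1}$ and $\mathcal G_\infty=0$. This family is bounded and strongly continuous on $L^2$ for $\lambda\in[0,\infty]$. Hence

$$\mathcal T_\lambda(\hat V,\hat j,\hat k)=\big(\hat V-\mathcal G_\lambda(a\hat u-b\hat v),\ \hat u(L),\ -\hat v(L)\big)$$

is a norm-continuous family of compact perturbations of the identity. For $0<\lambda<\infty$ its kernel is isomorphic to $\ker e_X$.

The operator $\mathcal T_\infty$ is triangular with positive diagonal, so its Leray–Schauder index is $+1$. It remains to choose $P$ such that $\mathcal T_0$ is invertible with index $-1$. Then some $\mathcal T_\lambda$ with $0<\lambda<\infty$ is singular.

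The $\hat V$-block of $\mathcal T_0$ is the identity minus a Volterra operator, and has index $+1$. Eliminating $\hat V$ amounts to imposing $\hat n=\hat p$. Write $\hat s=p\hat n+n\hat p$ and $\hat U=\hat u(L)/u(L)$. Linearizing $s'=pJ_n-nJ_p$ and $(\log u)'=J_n/n$ gives

$$
\begin{aligned}
\dot{\hat s}&=P\hat j-(1-P)\hat k+P(1-P)\frac{\hat s}{s},\qquad\hat s(0)=0,\\
\hat U&=\int_0^\ell\frac Ps\Big(\hat j-\frac{2P\hat s}{s}\Big)\,d\tau .
\end{aligned}\tag{5.1}
$$

Since $-\hat v(L)=v(L)(\hat U-\hat s(\ell))$, the determinant of the Schur complement has the sign of $\det\mathcal R$, where

$$\mathcal R(\hat j,\hat k)=(\hat U,-\hat s(\ell)).$$

We therefore need $\det\mathcal R<0$.

*Step 3: choice of $P$.* Formulas (5.1) also make sense for step functions $P$ with values in $[0,1]$. They depend continuously on $P\in L^1$ as long as $s$ stays positive. Take $(\hat j,\hat k)=(20,11)$ and the following five consecutive layers.

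| Layer | $P$ | Length | Final $s$ | Final $\hat s$ |
|---|---|---|---|---|
| 1 | $1$ | $1/2$ | $2$ | $10$ |
| 2 | $1/3$ | $9\log5$ | $2$ | $26$ |
| 3 | $0$ | $2-\varepsilon$ | $\varepsilon$ | $4+11\varepsilon$ |
| 4 | $1$ | $15/2$ | $15+\varepsilon$ | $154+11\varepsilon$ |
| 5 | $0$ | $14+\varepsilon$ | $1$ | $0$ |

The contributions of layers 1 and 2 to $\hat U$ do not depend on $\varepsilon$. Layers 3 and 5 contribute nothing. In layer 4 we have $\hat s=4+\varepsilon+10s$, so its contribution is

$$-(4+\varepsilon)\Big(\frac1\varepsilon-\frac1{15+\varepsilon}\Big).$$

For small $\varepsilon$, therefore, $\mathcal R(20,11)=(\hat U,0)$ with $\hat U<0$. By (5.1), the second component of $\mathcal R(0,1)$ is positive. Thus $\det\mathcal R<0$.

Finally, approximate this step function in $L^1$ by a smooth function with values in $(0,1)$ that has the same integral and equals $1/3$ near the ends. The approximation satisfies the requirements of Step 1, and the determinant remains negative. ∎

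**Remark 5.3.** No differentiable doping-to-state map passes through this minimizer. Such a map would give $\operatorname{ran}e_C\subset\operatorname{ran}e_X$, so $e_X$ would be onto by Proposition 3.3, and hence invertible. The reduced Newton method of [HP05] is thus undefined at this point, while Theorem 4.1 and Corollary 4.2(b) both give local quadratic convergence.
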